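\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tan}{\mathcal T}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\bd}{\operatorname{bdry}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ball}[2]{\operatorname{ball}(#1;#2)}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

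\title{On polyhedrality and the finite convergence of the Douglas--Rachford algorithm under Slater's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Consider two closed convex sets in a Euclidean space, one of which meets the interior of the other. We prove that the Douglas--Rachford algorithm converges in finitely many steps as soon as \emph{one} of the sets is locally polyhedral, in either order of the sets. We also prove that the locally polyhedral sets are the only ones with this property. When the first set is a polyhedron meeting the interior of the second, we bound the number of steps. For two overlapping balls, finite convergence can fail exactly when the spheres are orthogonal.
\end{abstract}

\section{Introduction}

The Douglas--Rachford algorithm (DRA) began as a scheme for the heat equation \cite{DR} and became a general tool of convex optimization through the work of Lions and Mercier \cite{LM}. We study it as a method for finding a point in $A\cap B$, where
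\begin{equation}
\boxed{\text{$A$ and $B$ are closed convex subsets of a Euclidean space $X$.}}
\end{equation}
With $P_A$ and $P_B$ denoting the projectors, a \emph{DRA sequence for $(A,B)$} is generated from $x_0\in X$ by
\begin{equation}
x_{n+1}=T_{A,B}x_n,\qquad T_{A,B}:=\Id-P_A+P_B(2P_A-\Id).
\end{equation}
It \emph{converges finitely} if it is eventually constant. We use \emph{Slater's condition} in the symmetric form
\begin{equation}\label{e:slater}
\boxed{A\cap\inte B\neq\varnothing\quad\text{or}\quad B\cap\inte A\neq\varnothing.}
\end{equation}

Under \eqref{e:slater}, the DRA converges linearly \cite{Phan}. Finite convergence goes back to Spingarn \cite{Spi}, who treated systems of linear inequalities. Bauschke, Dao, Noll, and Phan \cite{BDNP} proved it when $A$ is an affine subspace meeting the interior of a locally polyhedral set $B$, and when $A$ is a horizontal hyperplane meeting the interior of an epigraph. Bauschke and Dao \cite{BD} added further pairs, among them a horizontal halfspace and an epigraph, a hyperplane or halfspace and a ball, and a polygon and a disc whose boundary avoids the vertices. They asked what happens for polyhedra, for arbitrary hyperplanes and halfspaces, and for two balls \cite[Section~9]{BD}.

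Later, Liang, Fadili, and Peyr\'e \cite{LFP} gave sufficient conditions within the framework of partial smoothness. Pe\~na, Vera, and Zuluaga \cite{PVZ} analyzed a subspace and the nonnegative orthant without Slater's condition. Dao, Dressler, Liao, and Roshchina \cite{DDLR} settled the case of two cones in the plane, and deduced finite convergence for two locally polyhedral planar sets with more than one common point.

\emph{Our aim is to determine exactly which convex sets guarantee finite convergence under Slater's condition, whatever the other set may be.} After the auxiliary results of Section~\ref{s:aux}, we establish the following.
\begin{itemize}
\item[\bf R1] If \eqref{e:slater} holds and one of the sets is locally polyhedral, then every DRA sequence converges finitely. More precisely, finite convergence can fail only at a limit where neither set is polyhedral and the sets have orthogonal normals (Section~\ref{s:poly}).
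\item[\bf R2] Conversely, every set $B$ that is not locally polyhedral has a partner $A$ for which \eqref{e:slater} holds and finite convergence fails. Together with \textbf{R1}, this is our main result (Theorem~\ref{t:main}).
\item[\bf R3] For two balls with overlapping interiors, all DRA sequences converge finitely if and only if the spheres are not orthogonal (Theorem~\ref{t:balls}).
\item[\bf R4] If $A$ is a polyhedron and $A\cap\inte B\neq\varnothing$, then the number of steps has a bound in which $B$ enters only through a ball that it contains. The bound is nearly linear in the rank of the constraints defining $A$, and at least linear growth is unavoidable (Sections~\ref{s:strings} and~\ref{s:bound}).
\end{itemize}
Under Slater's condition, \textbf{R1} answers problems P1, P2, P3, P5, and the first half of P4 of \cite{BD} affirmatively, while \textbf{R1} and \textbf{R3} answer both halves of P6. We do not treat the situations in \cite{BD} where Slater's condition or convexity is absent. Some remaining questions are collected in Section~\ref{s:open}.

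For standard properties of projectors we refer to \cite{BC}. Let $C$ be closed and convex, and let $c\in C$. We write $N_C(c)$ for the normal cone and $\Tan_C(c)$ for the tangent cone, that is, the closure of $\cone(C-c):=\RR_+(C-c)$. The set $C$ is \emph{polyhedral at $c$} if it coincides with a polyhedron near $c$, and \emph{locally polyhedral} if this holds at each of its points. Polyhedra may have empty interior. The polar of a cone $C$ is $C^\ominus$, and $\ball{x}{\rho}$ is a closed ball.

\section{Auxiliary results}\label{s:aux}

Given a DRA sequence, we always put
\[
a_n:=P_Ax_n,\qquad u_n:=x_n-a_n,\qquad b_n:=P_B(a_n-u_n),\qquad v_n:=a_n-u_n-b_n.
\]
Then $u_n\in N_A(a_n)$, $v_n\in N_B(b_n)$, and
\begin{equation}\label{e:step}
x_{n+1}=a_n-v_n=b_n+u_n=x_n-u_n-v_n.
\end{equation}
Comparing $x_{n+1}$ with $a_n\in A$, and $a_{n+1}-u_{n+1}=b_n+u_n-2u_{n+1}$ with $b_n\in B$, we get
\begin{equation}\label{e:uv}
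\|u_{n+1}\|\le\|v_n\|,\qquad \|v_{n+1}\|\le\|u_n\|+2\|u_{n+1}\|.
\end{equation}
Since projectors and reflectors are nonexpansive,
\begin{equation}\label{e:fejer}
(\forall y\in A\cap B)\quad
\max\{\|x_{n+1}-y\|,\|a_n-y\|,\|b_n-y\|,\|u_n\|,\|v_n\|\}\le\|x_n-y\|.
\end{equation}

\begin{fact}[Linear convergence]\label{f:lin}
If $0\in\inte(A-B)$, in particular if \eqref{e:slater} holds, then every DRA sequence converges R-linearly to a point $c\in A\cap B$.
\end{fact}
\begin{proof}
See \cite[Lemma~3.2(i)]{BDNP}, which rests on \cite[Theorem~4.14]{Phan}.
\end{proof}

In this situation the tails
\[
U_n:=\sum_{k\ge n}\|u_k\|,\qquad V_n:=\sum_{k\ge n}\|v_k\|
\]
also tend to zero R-linearly, by \eqref{e:fejer}. From \eqref{e:step}, \eqref{e:uv}, and $a_{k+1}=P_A(a_k-v_k)$ we obtain
\begin{equation}\label{e:tails}
\|x_n-c\|\le U_n+V_n,\qquad \|x_{n+1}-c\|\le\min\{4U_n,2V_n\},\qquad \|a_n-c\|\le V_n.
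\end{equation}

\begin{lemma}\label{l:poly}
Let $C$ be closed, convex, and polyhedral at $0\in C$. Let $c_n\to0$ in $C$ and $y_n\in N_C(c_n)$. Then $y_n\in N_C(0)$ for all large $n$. If also $c_n/t_n\to h$ for some $t_n>0$, then $\scal{y_n}{h}=0$ for all large $n$.
\end{lemma}
\begin{proof}
Near $0$, the set $C$ is given by finitely many inequalities $\scal{\nu_i}{x}\le0$. For large $n$, the vector $y_n$ is a nonnegative combination of those $\nu_i$ with $\scal{\nu_i}{c_n}=0$. If $\scal{\nu_i}{h}\ne0$, then eventually $\scal{\nu_i}{c_n}\neq0$.
\end{proof}

The next criterion goes back to Klee \cite{Klee}. We include a proof.

\begin{lemma}\label{l:klee}
A closed convex set $C$ is locally polyhedral if $\cone(C-c)$ is closed for every $c\in C$.
\end{lemma}
\begin{proof}
Intersecting $C$ with a cube preserves the hypothesis. We may therefore assume that $C$ is compact and show that it has finitely many extreme points. Call $c\in C$ \emph{conic} if $C$ coincides with $K_c:=c+\cone(C-c)$ near $c$. Extreme points cannot accumulate at a conic point, so it suffices to show that all points are conic.

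If not, choose a nonconic point $c$ for which the lineality space $Y$ of $K_c$ has maximal dimension, and assume $c=0$. There are $y_n\in Y$ and $r_n\in K_0\cap Y^\perp$, both tending to $0$, with $y_n+r_n\notin C$. As $C$ contains a neighborhood of $0$ in $Y$, we eventually have $2y_n\in C$ and hence $2r_n\notin C$. Since $K_0$ is closed, we may assume $r_n/\|r_n\|\to e\in K_0\cap Y^\perp$. Choose $t>0$ with $2te\in C$. Then $K_{te}\supseteq K_0+\RR e$, so $te$ is conic by maximality. Thus $tr_n/\|r_n\|\in C$, and therefore $2r_n\in C$, for large $n$. This is a contradiction.
\end{proof}

We also need a standard packing estimate in the spirit of Rankin \cite{Ran} and Welch \cite{Wel}.

\begin{lemma}\label{l:pack}
Let $w_1,\dots,w_h$ be nonzero vectors in a space of dimension at most $d$, and let $\gamma_{ij}$ be the cosine of the angle between $w_i$ and $w_j$. Then
\[
\sum_{i,j}\gamma_{ij}\ge0\qquad\text{and}\qquad \sum_{i,j}\max\{\gamma_{ij},0\}\ge\frac{h^2}{2d}.
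\]
In particular, if $\gamma_{ij}\le1/(4d)$ for all $i\neq j$, then $h\le4d$.
\end{lemma}
\begin{proof}
The matrix $(\gamma_{ij})$ is positive semidefinite, has trace $h$, and has rank at most $d$. Hence $\sum\gamma_{ij}\ge0$ and $\sum\gamma_{ij}^2\ge h^2/d$. Now use $2\max\{\gamma,0\}\ge\gamma+\gamma^2$ for $|\gamma|\le1$.
\end{proof}

\section{When one set is locally polyhedral}\label{s:poly}

We first rule out an exactly geometric rate. Testing the normal cone inequalities on weighted averages of the iterates is an idea of Spingarn \cite{Spi}; see also \cite[Lemma~3.6]{BDNP}.

\begin{lemma}\label{l:super}
If \eqref{e:slater} holds, then $(U_n+V_n)^{1/n}\to0$ for every DRA sequence.
\end{lemma}
\begin{proof}
Translate so that $c=0$, and put $r_n:=U_n+V_n$. If the claim fails, then $\limsup r_n^{1/n}=1/R$ with $1<R<\infty$. For $t>R$, the sums $F(t,N):=\sum_{n\le N}t^nr_n$ tend to infinity and satisfy $\limsup_NF(t,N)^{1/N}\le t/R$. Hence $\liminf_NF(t,N+1)/F(t,N)\le t/R$. We can thus choose $t_j\downarrow R$ and $N_j\to\infty$ such that
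\[
F_j:=F(t_j,N_j)\to\infty\qquad\text{and}\qquad t_j^{N_j+1}r_{N_j+1}/F_j\to0.
\]
Each of the sequences $(\xi_n)=(x_n),(a_n),(b_n),(u_n),(v_n),(\|u_n\|),(\|v_n\|),(r_n)$ is bounded in norm by $(r_n)$. After passing to a subsequence in $j$, each therefore has a \emph{mean}
\[
\bar\xi:=\lim_j\frac1{F_j}\sum_{n\le N_j}t_j^n\xi_n.
\]
By the choice of $t_j$ and $N_j$, the shifted sequence $(\xi_{n+1})$ has mean $\bar\xi/R$, and a sequence that is $o(r_n)$ has mean zero.

Let $\mu_u$ and $\mu_v$ be the means of $(\|u_n\|)$ and $(\|v_n\|)$. Since $\bar r=1$, we have $\mu_u+\mu_v=1-1/R>0$. By \eqref{e:uv}, $\mu_u\le R\mu_v$ and $\mu_v\le3R\mu_u$, so both are positive.

For $a\in A$ we have $\scal{u_n}{a}\le\scal{u_n}{a_n}=o(r_n)$. Thus $\bar u\in N_A(0)$, and likewise $\bar v\in N_B(0)$. Also $\bar a\in\Tan_A(0)$ and $\bar b\in\Tan_B(0)$. Taking means in \eqref{e:step} gives $\bar a=\bar x/R+\bar v$, $\bar b=\bar x/R-\bar u$, and $\bar u+\bar v=(1-1/R)\bar x$. Consequently,
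\[
0\ge\scal{\bar u}{\bar a}+\scal{\bar v}{\bar b}=\frac{\|\bar u+\bar v\|^2}{R-1},
\]
and so $\bar u+\bar v=0$.

Suppose that $s\in A$ and $\ball s\rho\subseteq B$ with $\rho>0$. Then $\scal{v_n}{s}+\rho\|v_n\|\le\scal{v_n}{b_n}=o(r_n)$. This yields $\scal{\bar u+\bar v}{s}\le-\rho\mu_v<0$, a contradiction. In the other case of \eqref{e:slater}, the same argument gives $\scal{\bar u+\bar v}{s}\le-\rho\mu_u<0$.
\end{proof}

\begin{theorem}[Obstructions to finite convergence]\label{t:obs}
Suppose that \eqref{e:slater} holds and that a DRA sequence for $(A,B)$ converges to $c$, but not finitely. Then the following hold:
\begin{enumerate}
\item Neither $A$ nor $B$ is polyhedral at $c$.
\item There are orthogonal unit vectors $u\in N_A(c)\cap(-\Tan_B(c))$ and $v\in N_B(c)\cap\Tan_A(c)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $c=0$. By \eqref{e:tails}, all $U_n$ and $V_n$ are positive. By Lemma~\ref{l:super},
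\[
\liminf V_{n+1}/V_n=0=\liminf U_{n+1}/U_n.
\]

\emph{Step 1: the vector $v$ and the set $A$.}
Using \eqref{e:uv}, choose a subsequence of indices $n$ along which
\[
V_{n+1}/V_n\to0,\qquad v_n/V_n\to v\in N_B(0),\qquad u_{n+1}/V_n\to u'\in N_A(0).
\]
Then $\|v\|=1$, and both $v_{n+1}$ and $x_{n+2}$ are $o(V_n)$. By \eqref{e:step},
\[
x_{n+1}/V_n\to u',\qquad a_n/V_n\to u'+v\in\Tan_A(0),\qquad b_{n+1}/V_n\to-u'\in\Tan_B(0).
\]
Adding $\scal{u'}{u'+v}\le0$ and $\scal{v}{-u'}\le0$ gives $u'=0$. Hence $a_n/V_n\to v\in\Tan_A(0)$.

Suppose that $A$ is polyhedral at $0$. For large $n$ in the subsequence, Lemma~\ref{l:poly} gives $\scal{v}{u_{n-1}}\le0$ and $\scal{v}{u_n}=0$. Since $a_n=b_{n-1}+u_{n-1}-u_n$ and $v\in N_B(0)$, we get $\scal{v}{a_n}\le0$. This contradicts $a_n/V_n\to v$.

\emph{Step 2: the vector $u$ and the set $B$.}
Using \eqref{e:uv} again, choose another subsequence along which
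\[
U_{n+1}/U_n\to0,\qquad u_n/U_n\to u\in N_A(0),\qquad v_{n+1}/U_n\to v'\in N_B(0).
\]
Now $\|u\|=1$, and both $u_{n+1}$ and $x_{n+2}$ are $o(U_n)$. Thus
\[
x_{n+1}/U_n\to v',\qquad a_{n+1}/U_n\to v'\in\Tan_A(0),\qquad b_n/U_n\to v'-u\in\Tan_B(0).
\]
Adding $\scal{u}{v'}\le0$ and $\scal{v'}{v'-u}\le0$ gives $v'=0$. Hence $b_n/U_n\to-u\in\Tan_B(0)$.

Suppose that $B$ is polyhedral at $0$. For large $n$ in the subsequence, Lemma~\ref{l:poly} gives $\scal{u}{v_{n-1}}\ge0$ and $\scal{u}{v_n}=0$. Therefore
\[
\scal{u}{u_n+x_{n+1}}=\scal{u}{x_n}=\scal{u}{a_{n-1}-v_{n-1}}\le0.
\]
Dividing by $U_n$ and passing to the limit, we get $\|u\|^2\le0$, a contradiction.

Finally, $\scal uv\le0$ because $v\in\Tan_A(0)$, and $\scal uv\ge0$ because $-u\in\Tan_B(0)$.
\end{proof}

The two cones in (ii) also occur in \cite[Lemma~3.1]{DDLR}, where they describe the zeros of the Douglas--Rachford operator of a pair of cones.

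\begin{corollary}[Finite convergence when one set is locally polyhedral]\label{c:finite}
Suppose that \eqref{e:slater} holds and that, at each point of $\bd A\cap\bd B$, at least one of the two sets is polyhedral. Then every DRA sequence for $(A,B)$ converges finitely to a point of $A\cap B$.
\end{corollary}
\begin{proof}
A set is polyhedral at its interior points. Apply Fact~\ref{f:lin} and Theorem~\ref{t:obs}(i).
\end{proof}

\begin{remark}
Corollary~\ref{c:finite} contains \cite[Theorems~3.7 and~5.4]{BDNP} as well as \cite[Theorem~4.3, Proposition~5.7, Corollaries~5.11 and~5.12]{BD}. Slater's condition cannot be dropped, even for two polyhedra \cite[Example~8.8]{BD}.
\end{remark}

\section{When neither set is locally polyhedral}

\begin{theorem}[Finite convergence characterizes local polyhedrality]\label{t:main}
For a nonempty closed convex set $B\subseteq X$, the following are equivalent:
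\begin{enumerate}
\item $B$ is locally polyhedral.
\item For every closed convex $A$ satisfying \eqref{e:slater}, all DRA sequences for $(A,B)$ and for $(B,A)$ converge finitely to a point of $A\cap B$.
\item For every closed convex $A$ with $B\cap\inte A\neq\varnothing$, all DRA sequences for $(A,B)$ converge finitely.
\end{enumerate}
\end{theorem}
\begin{proof}
Corollary~\ref{c:finite} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Suppose that (i) fails. By Lemma~\ref{l:klee}, after a translation we have $0\in B$ and a unit vector $e\in\Tan_B(0)\smallsetminus\cone B$. We first construct an infinite orbit and then fit $A$ to it.

\emph{Step 1: auxiliary vectors.}
For $\lambda>0$, put $f:=P_B(\lambda e)/\lambda$ and $g:=e-f$. Then $0\ne g\in N_B(\lambda f)$, $\|f\|\le1$, and $\scal fg\ge0$, so that $\scal ge\ge\|g\|^2>0$. Moreover, $\|g\|=\dist(e,B/\lambda)\to0$ as $\lambda\downarrow0$. If $\|g\|<1$, then $g$ is not a multiple of $e$, because otherwise $f$ would be a positive multiple of $e$. Hence
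\[
\scal fe\scal ge=\scal ge-\scal ge^2>\scal ge-\|g\|^2=\scal fg.
\]
For $\mu$ slightly larger than $1/\scal ge$, the vector $h:=e-\mu g$ therefore satisfies $\scal eh<0<\scal fh$.

\emph{Step 2: the orbit.}
We choose positive numbers $\delta_n,\lambda_n$ recursively, and write $f_n,g_n,\mu_n,h_n$ for the data of Step~1 at $\lambda=\lambda_n$. Let $\delta_0:=1/10$, and take $\lambda_0$ with $\|g_0\|\le\delta_0$. Given $\delta_n$ and $\lambda_n$, take $\delta_{n+1}\le\delta_n/2$ so small that
\begin{equation}\label{e:robust}
\scal{e'}{h'}<0<\scal{f'}{h'}\quad\text{whenever}\quad
\|e'-e\|,\ \|f'-f_n\|,\ \|h'-h_n\|\le3\delta_{n+1}.
\end{equation}
Then take $\lambda_{n+1}$ so small that
\begin{equation}\label{e:lambda}
\|g_{n+1}\|\le\delta_{n+1}\qquad\text{and}\qquad\lambda_{n+1}(4+\mu_n\|g_n\|)\le\delta_{n+1}\lambda_n.
\end{equation}
Define $b_n:=\lambda_nf_n\in B$, $v_n:=\lambda_{n+1}\mu_ng_n\in N_B(b_n)$, and
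\[
x_n:=\sum_{k\ge n}2^{k-n}(v_k-b_k),\qquad a_n:=x_{n+1}+v_n,\qquad u_n:=x_{n+1}-b_n.
\]
By \eqref{e:lambda}, the series converges and $\|x_n\|\le2\lambda_n$. By construction,
\begin{equation}\label{e:orbit}
x_n=v_n-b_n+2x_{n+1}=a_n+u_n,\qquad a_n-u_n=b_n+v_n.
\end{equation}
By \eqref{e:lambda}, each of $x_n+b_n$, $u_n+b_n$, and $a_n$ has norm at most $\delta_{n+1}\lambda_n$. Therefore
\begin{equation}\label{e:close}
\Big\|\frac{u_n}{\lambda_n}+f_n\Big\|\le\delta_{n+1},\qquad
\Big\|\frac{u_n}{\lambda_n}+e\Big\|\le2\delta_n,\qquad
\Big\|\frac{a_n}{\lambda_{n+1}}+h_n\Big\|=\Big\|\frac{x_{n+1}}{\lambda_{n+1}}+e\Big\|\le2\delta_{n+1}.
\end{equation}

\emph{Step 3: the set $A$.}
For $k>n$ we have $\|a_k\|\le\delta_{n+1}\lambda_{n+1}$, so \eqref{e:robust} and \eqref{e:close} give
\[
\scal{u_n}{a_n}>0,\qquad\scal{u_n}{a_n-a_k}>0,\qquad\scal{u_k}{a_n}<0.
\]
It follows that the closed convex set
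\[
A:=\bigcap_{n\ge0}\{x\in X:\scal{u_n}{x-a_n}\le0\}
\]
contains every $a_n$, and that $u_n\in N_A(a_n)$. By \eqref{e:orbit}, $P_Ax_n=a_n$ and $P_B(a_n-u_n)=b_n$, so $T_{A,B}x_n=x_{n+1}$. By \eqref{e:close}, $A$ contains the open cone $\{x:\scal ex>\|x\|/5\}$, and hence $b_0\in B\cap\inte A$. Finally, $x_n\to0\in A$, whereas $x_n\notin A$ because $u_n\ne0$. Thus (iii) fails.
\end{proof}

\begin{example}[The order in (iii) matters]
Let $A\subseteq\RR_+^2$ be the convex hull of $0$ and the points $(2^{-k},4^{-k})$, $k\ge0$. It is polyhedral everywhere except at $0$. Nevertheless, all DRA sequences for $(A,B)$ converge finitely whenever there is a point $s\in A\cap\inte B$. Otherwise Theorem~\ref{t:obs} would give $c=0$ and a unit vector $v\in N_B(0)\cap\RR_+^2$. Then $\scal vs<0$, which is impossible for $s\in\RR^2_+$.
\end{example}

\begin{theorem}[Two balls]\label{t:balls}
Let $\dim X\ge2$, and let $A=\ball{c_A}{r_A}$ and $B=\ball{c_B}{r_B}$ have overlapping interiors. Then all DRA sequences for $(A,B)$ converge finitely if and only if $\|c_A-c_B\|^2\ne r_A^2+r_B^2$.
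\end{theorem}
\begin{proof}
If some sequence does not converge finitely, then by Theorem~\ref{t:obs}(ii) its limit $c$ lies on both spheres and $c-c_A\perp c-c_B$. Hence $\|c_A-c_B\|^2=r_A^2+r_B^2$.

Conversely, assume this equality. A plane through the centers is invariant under both projectors, so we may take $X=\RR^2$, $c_A=(-r_A,0)$, and $c_B=(0,-r_B)$. Put $k:=r_A/r_B$. Let $x_0=(t,\zeta t)$, where $t\downarrow0$ and $\zeta$ ranges over a compact subset of $\left]k/2,2k\right[$. Expanding the projectors gives
\[
u_0=\Big(t+\frac{\zeta^2t^2}{2r_A},\ \frac{\zeta t^2}{r_A}\Big)+O(t^3),\qquad
v_0=\Big(-\frac{\zeta t^2}{r_B},\ \zeta t-\frac{2\zeta t^2}{r_A}+\frac{t^2}{2r_B}\Big)+O(t^3),
\]
and so
\[
T_{A,B}(t,\zeta t)=\frac{t^2}{2r_A}\big(\zeta(2k-\zeta),\ 2\zeta-k\big)+O(t^3).
\]
The limiting slope $G(\zeta):=(2\zeta-k)/(\zeta(2k-\zeta))$ tends to $0$ at $k/2$ and to $+\infty$ at $2k$. Choose $k/2<\zeta_-<\zeta_+<2k$ with $G(\zeta_-)<\zeta_-$ and $G(\zeta_+)>\zeta_+$. For small $t_0>0$, the operator $T_{A,B}$ maps
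\[
Q:=\{(t,\zeta t):0<t\le t_0,\ \zeta_-\le\zeta\le\zeta_+\}
\]
into $\left]0,t_0\right[\times\RR$. It maps the lower edge of $Q$ to points of slope less than $\zeta_-$, and the upper edge to points of slope greater than $\zeta_+$.

On the side $t=t_0$ of $Q$, consider the points whose orbit first leaves $Q$ from below, and those whose orbit first leaves $Q$ from above. These two sets are disjoint. They are nonempty and relatively open, by continuity and the behavior on the edges. As the side is connected, some orbit stays in $Q$ forever. Since $Q\cap A=\varnothing$, this orbit does not converge finitely.
\end{proof}

\section{Obtuse lists of strings}\label{s:strings}

The limit arguments of Section~\ref{s:poly} give no bound on the number of steps. This section provides a finite substitute, which does not involve the DRA. Fix $\kappa\ge2$, an integer $d\ge1$, a vector $e\in X$ with $\|e\|\le\kappa$, and a subspace $W\subseteq X$ with $\dim W\le d$. Put
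\begin{equation}\label{e:eps}
\boxed{\eps:=\frac1{16\kappa^2}\qquad\text{and}\qquad\Lambda:=\frac{8d}{\eps^2}.}
\end{equation}
From now on, the constants in $O(\cdot)$ are absolute. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:pointed}
\Big\|\sum_i\lambda_iz_i\Big\|^2\ge4\eps\Big(\sum_i\lambda_i\Big)^2
\qquad\text{if all $\lambda_i\ge0$ and all $\scal e{z_i}\ge\tfrac12$.}
\end{equation}

\begin{definition}
A \emph{string of length $K$} is a family $(\sigma_k,z_k,w_k)_{k=0}^K$ in $\left]0,\infty\right[\times X\times W$ with $\|z_k\|\le\sigma_k\le2\scal e{z_k}$. A finite list of such strings, indexed by $i$, is \emph{$\delta$-obtuse} if
\begin{equation}\label{e:obtuse}
\scal{z_{i,k+1}}{z_{j,l}}+\scal{w_{i,k}}{w_{j,l}}\le\delta\,\sigma_{i,k+1}\sigma_{j,l}
\qquad(i<j,\ 0\le k,l<K).
\end{equation}
\end{definition}

Multiplying a string by a positive number does not affect \eqref{e:obtuse}. We normalize strings of length $2$ by $\sigma_1=1$, and attach to them the numbers
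\[
\tau^-:=\sigma_1/\sigma_0,\qquad\tau^+:=\sigma_2/\sigma_1,\qquad\alpha:=\|w_0\|,\qquad\beta:=\|w_1\|.
\]

\begin{lemma}\label{l:sub}
Every $\eps$-obtuse list of $J$ strings of length $2$ has a sublist, renumbered $1,\dots,M$, such that $M\ge\eps J$ and the following hold:
\begin{enumerate}
\item $\alpha_i\beta_j>\eps$ whenever $i<j$.
\item There are numbers $0<\Theta_2\le\dots\le\Theta_{M-2}$ for which all but at most $20d$ indices $i$ are \emph{regular}, meaning that $3\le i\le M-2$ and
\[
\tau_i^-/\Lambda<\Theta_{i-1}\le\Theta_i<\Lambda\tau_i^+.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $i<j$, the cases $(k,l)=(0,1),(0,0),(1,1)$ of \eqref{e:obtuse} give
\begin{equation}\label{e:three}
\scal{z_{i,1}}{z_{j,1}}\le\eps+\alpha_i\beta_j,\qquad
\scal{w_{i,0}}{w_{j,0}}\le2/\tau_j^-,\qquad
\scal{w_{i,1}}{w_{j,1}}\le2\tau_i^+.
\end{equation}

(i): Call a pair $i<j$ \emph{light} if $\alpha_i\beta_j\le\eps$. If all pairs among $h$ indices are light, then \eqref{e:pointed} and \eqref{e:three} give $4\eps h^2\le h+2\eps h^2$, so $h\le1/(2\eps)$. Now use the identity
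\[
(\alpha_i\beta_k)(\alpha_j\beta_j)=(\alpha_i\beta_j)(\alpha_j\beta_k).
\]
It shows that the light pairs form a partial order on $\{i:\alpha_i\beta_i>\eps\}$, and that the other pairs $i<j$ form a partial order on $\{i:\alpha_i\beta_i\le\eps\}$. One of these sets has at least $J/2$ elements. The size of a finite partially ordered set is at most the product of the sizes of a largest chain and a largest antichain \cite{Mir}. In either case we find at least $\eps J$ indices with no light pair.

(ii): In this sublist, put $\theta_i:=\min_{j>i}\beta_j$ for $1\le i<M$, and $\Theta_i:=\theta_{i-1}\theta_{i+1}$. Both sequences are positive and nondecreasing, and we have $\alpha_i>\eps/\theta_i$ and $\beta_i\ge\theta_{i-1}$. Let $3\le i\le j-2$ and $j\le M-2$. By \eqref{e:three},
\begin{align*}
\tau_j^-\ge\Lambda\Theta_{j-1}&\quad\Longrightarrow\quad
\frac{\scal{w_{i,0}}{w_{j,0}}}{\alpha_i\alpha_j}\le\frac{2\theta_{j-2}\theta_j}{\eps^2\tau_j^-}\le\frac1{4d},\\
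\Lambda\tau_i^+\le\Theta_i&\quad\Longrightarrow\quad
\frac{\scal{w_{i,1}}{w_{j,1}}}{\beta_i\beta_j}\le\frac{2\tau_i^+}{\theta_{i-1}\theta_{i+1}}\le\frac1{4d}.
\end{align*}
By Lemma~\ref{l:pack}, each of the two conditions on the left holds for at most $4d$ indices of each parity. Hence at most $16d+4\le20d$ indices are not regular.
\end{proof}

Call a string of length $2$ \emph{geometric} if it has the form $(\sigma_k,z_k,w_k)=\tau^{k-1}(1,z,w)$. A list of geometric strings is $\eps$-obtuse exactly when
\begin{equation}\label{e:geo}
\scal{w_i}{w_j}\le\tau_i\big(\eps-\scal{z_i}{z_j}\big)\qquad(i<j).
\end{equation}

\begin{lemma}\label{l:geo}
An $\eps$-obtuse list of geometric strings has $O(\eps^{-4}d\log\Lambda)$ members.
\end{lemma}
\begin{proof}
Pass to the sublist of Lemma~\ref{l:sub}. It suffices to show that there are $O(\eps^{-3}d\log\Lambda)$ regular indices. For these we have $\beta_i=\|w_i\|=\tau_i\alpha_i>0$ and $\Lambda^{-1}<\tau_i/\Theta_i<\Lambda$. Let $\gamma_{ij}$ be the cosine of the angle between $w_i$ and $w_j$.

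\emph{Case 1: regular indices with $\alpha_i\beta_i\le\eps/2$.}
Renumber them $1,\dots,h$. Then $\beta_{i+1}>\eps/\alpha_i\ge2\beta_i$, and hence $\alpha_i\beta_j>2^{j-i-1}\eps$ for $i<j$. By \eqref{e:geo}, $\gamma_{ij}\le2/(\alpha_i\beta_j)\le4\cdot2^{i-j}/\eps$. Lemma~\ref{l:pack} gives $h^2/(2d)\le h+8h/\eps$, so $h\le18d/\eps$.

\emph{Case 2: regular indices with $\alpha_i\beta_i>\eps/2$.}
Split them into $O(\eps^{-1}\log\Lambda)$ classes, on each of which $t\le\tau_i/\Theta_i\le(1+\eps/2)t$ for some $t>0$. Fix a class, of size $h$ say, and set
\[
t_i:=t\Theta_i,\qquad \pi_{ij}:=\frac{\min\{t_i,t_j\}}{\beta_i\beta_j}.
\]
The $t_i$ are nondecreasing, so \eqref{e:geo} yields
\begin{equation}\label{e:gamma}
\gamma_{ij}\le \pi_{ij}\big(2\eps-\scal{z_i}{z_j}\big)\le2\pi_{ij}\qquad(i\ne j).
\end{equation}
Since $\pi_{ii}\le1/(\alpha_i\beta_i)<2/\eps$, the first inequality also holds for $i=j$ after adding $3/\eps$ to its right side. By \eqref{e:pointed},
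\[
\sum_{i,j}\pi_{ij}\scal{z_i}{z_j}=\int_0^\infty\Big\|\sum_{i:\,t_i>r}\frac{z_i}{\beta_i}\Big\|^2\,\mathrm dr\ge4\eps\sum_{i,j}\pi_{ij}.
\]
Thus $0\le\sum\gamma_{ij}\le3h/\eps-2\eps\sum \pi_{ij}$. Lemma~\ref{l:pack} and \eqref{e:gamma} now give
\[
\frac{h^2}{2d}\le h+2\sum_{i,j}\pi_{ij}\le\frac{4h}{\eps^2}.
\]
Each class therefore has at most $8d/\eps^2$ members.
\end{proof}

\begin{proposition}\label{p:strings}
There are positive integers $K=O(\eps^{-3}\log\Lambda)$ and $J=O(\eps^{-4}d\log\Lambda)$, depending only on $\kappa$ and $d$, such that no list of $J$ strings of length $K$ is $(\eps/2)$-obtuse.
\end{proposition}
\begin{proof}
Consider an $(\eps/2)$-obtuse list of strings of length $K$. For one of its strings and $0\le k_0<k_1\le K$, let $\chi_k=\sigma_{k_0}\tau^{k-k_0}$ be the positive geometric progression with $\chi_{k_1}=\sigma_{k_1}$. Put
\[
Q(k_0,k_1):=\sum_{k_0\le k<k_1}\sigma_k/\chi_k.
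\]
Call the string \emph{balanced} if $Q(k_0,k_1)\ge4/\eps$ for some $k_0<k_1$. We count the two kinds of strings separately.

\emph{Case 1: balanced strings.}
For such $k_0,k_1$ and $Q:=Q(k_0,k_1)$, define
\[
(z,z^+,w):=\frac1Q\sum_{k_0\le k<k_1}\frac{(z_k,z_{k+1},w_k)}{\chi_k}.
\]
The same weighted sums of $\sigma_k$ and $\sigma_{k+1}$ equal $1$ and $\tau$. Hence $\|z\|\le1\le2\scal ez$, and telescoping gives
\[
\|z^+-\tau z\|=\frac\tau Q\Big\|\frac{z_{k_1}}{\sigma_{k_1}}-\frac{z_{k_0}}{\sigma_{k_0}}\Big\|\le\frac{\eps\tau}2.
\]
For two balanced strings $i<j$, summing \eqref{e:obtuse} with these weights gives $\scal{z_i^+}{z_j}+\scal{w_i}{w_j}\le\eps\tau_i/2$. Thus \eqref{e:geo} holds. By Lemma~\ref{l:geo}, there are $O(\eps^{-4}d\log\Lambda)$ balanced strings.

\emph{Case 2: unbalanced strings.}
Let $\psi$ be the greatest convex minorant of $k\mapsto\log\sigma_k$, with slopes $\psi_k':=\psi_{k+1}-\psi_k$. Call $k$ a \emph{contact point} if $\psi_k=\log\sigma_k$; both $0$ and $K$ are contact points. Between consecutive contact points $k_0<k_1$ we have $\psi=\log\chi$. Since $Q(k_0,k_1)<4/\eps$, it follows that $k_1-k_0<4/\eps$ and that
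\begin{equation}\label{e:env}
0\le\log\sigma_k-\psi_k\le\log(4/\eps)\le\log\Lambda\qquad(0\le k\le K).
\end{equation}
Every subinterval of $[0,K]$ of length $16/\eps$ thus contains contact points $k_0<k_1$ whose distance $n$ lies in $[8/\eps,12/\eps]$. If the slope of $\psi$ increases by $\delta$ between them, then $\psi\ge\log\chi-n\delta/4$ on $[k_0,k_1]$. Hence $n\exp(-n\delta/4)\le Q(k_0,k_1)<4/\eps$, which forces $\delta>4(\log2)/n>\eps/5$.

Let $r:=\lceil2/\eps\rceil$. This growth of the slopes allows us to fix $K=O(r\eps^{-2}\log\Lambda)$ such that, for every unbalanced string, $r$ of the intervals
\[
I_k:=\big[\Lambda^{-2}\exp\psi'_{k-1},\ \Lambda^2\exp\psi'_k\big]\qquad(1\le k<K)
\]
are pairwise disjoint. Order these $r$ intervals from left to right.

Suppose that there are $J'$ unbalanced strings. Divide them into consecutive groups of $r$, the last group possibly being smaller. Within each group, select one interval per string as follows. At step $h$, among the strings not yet treated, take one whose $h$-th interval has the smallest right endpoint, and select that interval. The intervals selected in one group are then pairwise disjoint.

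If $I_k$ was selected for a string, keep only its entries $k-1,k,k+1$. Apply Lemma~\ref{l:sub} to the resulting list of strings of length $2$. By \eqref{e:env}, the interval selected for a regular index $i$ contains both $\Theta_{i-1}$ and $\Theta_i$. So if $i$ and $i+1$ are both regular, their intervals meet, and they belong to different groups. This happens at most $J'/r$ times. Therefore
\[
\eps J'-1\le M-1\le40d+J'/r,
\]
and $J'\le82d/\eps$.
\end{proof}

\section{The number of steps when $A$ is a polyhedron}\label{s:bound}

In this section we assume that
\begin{equation}\label{e:A}
\boxed{A=\{x\in A_0:\scal{\nu_i}{x}\le\eta_i,\ i=1,\dots,m\},}
\end{equation}
where $m\ge0$, $\|\nu_i\|=1$, and $A_0$ is an affine subspace with direction space $Y$. Put $W:=Y^\perp+\operatorname{span}\{\nu_1,\dots,\nu_m\}$ and $d:=\max\{1,\dim W\}$. For $I\subseteq\{1,\dots,m\}$, let
\[
C_I:=\{y\in Y:\scal{\nu_i}y\le0\text{ for all }i\in I\}.
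\]
By Hoffman's error bound \cite{Hof}, there is $H\ge1$ such that, for all $I$, all $y\in Y$, and all $\eta\ge0$,
\begin{equation}\label{e:hoff}
\scal{\nu_i}y\le\eta\ \text{ for all }i\in I\quad\Longrightarrow\quad\dist(y,C_I)\le H\eta.
\end{equation}
One can take $H=1$ for an affine subspace or a halfspace, and $H=\sqrt m$ for a box or an orthant.

\begin{theorem}[Bound on the number of steps]\label{t:bound}
Let $A$ be as in \eqref{e:A}. Let $B$ be any closed convex set containing $\ball s\rho$, where $s\in A$ and $\rho>0$. Let $x_0\in X$ and $\kappa:=\max\{2,\|x_0-s\|/\rho\}$. Then the DRA sequence for $(A,B)$ reaches a point of $A\cap B$, and stays there, after at most
\[
\Gamma\,(m+1)\big(\kappa^{17}d\log^2(2d)+\kappa^2\log H\big)
\]
steps, where $\Gamma$ is an absolute constant.
\end{theorem}

For the proof we keep these hypotheses and translate so that the limit is $c=0$. Let $\eps$ and $\Lambda$ be as in \eqref{e:eps}, and put $q:=1-\eps$ and $e:=-s/\rho$. By \eqref{e:fejer}, $\|x_n\|$ is nonincreasing and $\|e\|\le\kappa$.

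\begin{lemma}\label{l:decay}
For all $n\ge0$, the following hold:
\begin{enumerate}
\item $\|x_{n+j}\|\le3q^{2j}V_n\le3\kappa q^{2j}\|x_n\|$ for every $j\ge1$.
\item If $\|x_n\|\le\rho/4$, then $\|a_n\|\le V_n\le2\scal e{a_n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The normal cone inequalities give
\begin{equation}\label{e:margin}
\scal{u_k}{a_k-s}\ge0,\qquad\scal{v_k}{b_k-s}\ge\rho\|v_k\|.
\end{equation}

(i): By \eqref{e:step} and \eqref{e:margin},
\[
\|x_k-s\|^2-\|x_{k+1}-s\|^2=\|u_k+v_k\|^2+2\scal{u_k}{a_k-s}+2\scal{v_k}{b_k-s}\ge2\rho\|v_k\|.
\]
Summing over $k\ge n$ gives $2\rho V_n\le\|x_n-s\|^2-\|s\|^2\le2\kappa\rho\|x_n\|$, that is, $V_n\le\kappa\|x_n\|$.

Let $\delta:=\|a_{n+1}-b_{n+1}\|$, so that $\delta\le V_n-V_{n+2}$ by \eqref{e:uv}. The point $y:=(\rho a_{n+1}+\delta s)/(\rho+\delta)$ lies in $A$. It is also a convex combination of $b_{n+1}$ and a point of $\ball s\rho$, so $y\in A\cap B$. Moreover, $\|a_{n+1}-y\|\le\kappa\delta$. By \eqref{e:fejer},
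\[
\|x_{n+2}\|\le2\|x_{n+2}-y\|\le2\|v_{n+1}\|+2\kappa\delta\le3\kappa(V_n-V_{n+2}).
\]
Thus $V_{n+2}\le3\kappa^2(V_n-V_{n+2})$, and so $V_{n+2}\le(1-4\eps)V_n\le q^4V_n$. Now \eqref{e:tails} gives $\|x_{n+j}\|\le2V_{n+j-1}\le2q^{2j-4}V_n\le3q^{2j}V_n$.

(ii): For $k\ge n$, \eqref{e:margin} and \eqref{e:uv} give $\scal e{v_k}\ge\frac34\|v_k\|$ and $\scal e{u_{k+1}}\ge-\frac14\|v_k\|$. Sum over $k\ge n$, using $a_k-a_{k+1}=v_k+u_{k+1}$. The first inequality is part of \eqref{e:tails}.
\end{proof}

The next lemma says that the algorithm cannot keep moving for long while $A$ looks like a fixed cone.

\begin{lemma}\label{l:stage}
There is an integer $N=O(\kappa^{17}d\log^2(2d))$ with the following property. Suppose that $\|x_{n_1}\|\le\rho/4$, and that $C$ is a closed convex cone with $C^\ominus\subseteq W$ such that
\[
(\forall n\ge n_1)\qquad u_n\in C^\ominus\quad\text{and}\quad\dist(a_n,C)\le\|x_{n_1+N}\|.
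\]
Then $x_{n_1+N}=0$.
\end{lemma}
\begin{proof}
Take $K$ and $J$ from Proposition~\ref{p:strings}. Choose an integer $L>4K$, with $L=O(K\eps^{-1}\log(1/\eps))$, such that
\begin{equation}\label{e:L}
3q^{L-4K}\eps^{-2K}\le\eps/10.
\end{equation}
Put $N:=JL$. Then $N=O(\eps^{-8}d\log^2\Lambda\,\log(1/\eps))=O(\kappa^{17}d\log^2(2d))$. Suppose that $x_{n_1+N}\ne0$. We shall build an $(\eps/2)$-obtuse list of $J$ strings of length $K$, one for each base index $p=n_1,n_1+L,\dots,n_1+(J-1)L$.

\emph{Step 1: the strings.}
On geometrically decaying sequences, consider the operator $(S\xi)_n:=\sum_{j>n}\xi_j$. Summing the identities $a_j-a_{j+1}=v_j+u_{j+1}$ and $b_j=a_{j+1}+u_{j+1}-u_j$ gives
\begin{equation}\label{e:S}
a-Su=(\Id+S)v,\qquad Sa-u=(\Id+S)b.
\end{equation}
For a base index $p$ and $0\le k\le K$, put
\[
\sigma_k:=(S^{2k}V)_p,\qquad z_k:=(S^{2k}a)_p,\qquad y_k:=(S^{2k+1}u)_p,\qquad
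g_k:=P_{C^\ominus}z_k,\qquad w_k:=y_k-g_k.
\]
Then $y_k\in C^\ominus$ and $w_k\in W$. We have $\sigma_k\ge V_{p+2K}>0$ by \eqref{e:tails}, and $\|z_k\|\le\sigma_k\le2\scal e{z_k}$ by Lemma~\ref{l:decay}(ii). So $(\sigma_k,z_k,w_k)_{k=0}^K$ is a string.

\emph{Step 2: a majorant for the errors.}
For $n\ge p$, let $E_n:=\min\{\|x_n\|,\|x_{p+L}\|\}$. Lemma~\ref{l:decay}(i), applied at $p+2K$, gives $E_n\le3q^{L-4K}q^{n-p}V_{p+2K}$. The operator $S$ multiplies $(q^n)$ by $q/(1-q)\le1/\eps$. By \eqref{e:L},
\begin{equation}\label{e:E}
(S^hE)_p\le\tfrac\eps{10}\,\sigma_{k+1}\qquad(0\le h\le2K,\ 0\le k<K).
\end{equation}
For $j\ge p+L$ and $n\ge p$, we have
\begin{equation}\label{e:cross}
\scal{v_j}{b_n}\le\|v_j\|E_n,\qquad\scal{u_j}{a_n}\le\|u_j\|E_n,\qquad\dist(a_n,C)\le E_n.
\end{equation}
Indeed, $\scal{v_j}{b_n}$ is at most $\|v_j\|\|x_n\|$, and also at most $\scal{v_j}{b_j}\le\|v_j\|\|x_{p+L}\|$. The second inequality follows in the same way, and the third follows from the hypothesis and $0\in C$.

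\emph{Step 3: obtuseness.}
Let primes refer to a later base index $p'\ge p+L$. Fix $0\le k,l<K$, and put $\Delta:=\frac\eps{10}\sigma_{k+1}\sigma_l'$. We claim that
\begin{equation}\label{e:four}
\begin{aligned}
\scal{z_l'-y_l'}{z_{k+1}-y_k}&\le2\Delta,&\qquad \scal{y_l'}{z_{k+1}}&\le\Delta,\\
\scal{z_l'-g_l'}{y_k}&\le0,& -\scal{w_l'}{g_k}&\le2\Delta.
\end{aligned}
\end{equation}
By \eqref{e:S}, $z_l'-y_l'=\sum_{j\ge p'}\lambda_jv_j$ with $\lambda_j\ge0$ and $\sum\lambda_j\|v_j\|=\sigma_l'$, while $z_{k+1}-y_k=((S^{2k+1}+S^{2k+2})b)_p$. Hence \eqref{e:cross} and \eqref{e:E} give the first inequality. By \eqref{e:uv}, $y_l'=\sum_{j\ge p'}\mu_ju_j$ with $\mu_j\ge0$ and $\sum\mu_j\|u_j\|\le\sigma_l'$, which gives the second in the same way. The third holds because $z_l'-g_l'=P_Cz_l'\in C$. For the fourth, note that $\|w_l'\|\le2\sigma_l'$ and that, as $\dist(\cdot,C)$ is sublinear and continuous,
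\[
\|g_k\|=\dist(z_k,C)\le(S^{2k}E)_p\le\tfrac\eps{10}\sigma_{k+1}.
\]
Adding the inequalities \eqref{e:four}, we obtain
\[
\scal{z_{k+1}}{z_l'}+\scal{w_k}{w_l'}\le5\Delta=\tfrac\eps2\,\sigma_{k+1}\sigma_l'.
\]
The list is therefore $(\eps/2)$-obtuse, contrary to Proposition~\ref{p:strings}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bound}]
Since $0\in A$, we have $A_0=Y$ and all $\eta_i\ge0$. As $\|x_0\|\le2\kappa\rho$, Lemma~\ref{l:decay}(i) gives $\|x_{n_0}\|\le\rho/4$ for some $n_0=O(\kappa^2\log\kappa)$. The sets
\[
I(n):=\{i:\eta_i\le\|x_n\|\}
\]
decrease with $n$, so they take at most $m+1$ values. Fix one value $I$. We count the indices $n\ge n_0$ with $I(n)=I$ and $x_n\ne0$. Let $n_1$ be the first of them, and put $\eta:=\max_{i\in I}\eta_i$, with $\eta:=0$ if $I=\varnothing$.

A constraint that is active at $a_n$, where $n\ge n_1$, satisfies $\eta_i=\scal{\nu_i}{a_n}\le\|x_{n_1}\|$ and so belongs to $I$. Hence $u_n\in C_I^\ominus\subseteq W$ for all $n\ge n_1$. Also $\dist(a_n,C_I)\le H\eta$, by \eqref{e:hoff}. Lemma~\ref{l:stage} now shows that at most $N$ of the indices being counted satisfy $\|x_n\|\ge H\eta$. The remaining ones satisfy $\eta\le\|x_n\|<H\eta$, and by Lemma~\ref{l:decay}(i) there are $O(\kappa^2\log(\kappa H))$ of these. Summing over the values of $I$ proves the theorem.
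\end{proof}

The dependence on $d$ is optimal up to the factor $\log^2(2d)$.

\begin{example}[At least $d$ steps may be needed]\label{ex:lower}
Let $d\ge2$, $X=\RR\times\RR^d$, and $A=\RR\times\{0\}$, so that $m=0$ and $H=1$. There are a polyhedron $B$ and a starting point, with $\kappa=2$, such that none of $x_0,\dots,x_{d-1}$ lies in $A$.
\end{example}
\begin{proof}
Choose $\omega_0,\dots,\omega_{d-1}\in\RR^d$ such that $\scal{\omega_i}{\omega_j}$ equals $2d$, $0$, or $-2$ according as $|i-j|$ is $0$, $1$, or at least $2$. This is possible because the prescribed Gram matrix is diagonally dominant. For $t>0$ and $n\le d-1$, put $a_n:=(t^n,0)$, $u_n:=(0,t^n\omega_n)$, and $x_n:=a_n+u_n\notin A$. For $n\le d-2$, put
\[
v_n:=a_n-x_{n+1}=t^n(1-t,\,-t\omega_{n+1}),\qquad b_n:=x_{n+1}-u_n=t^n(t,\,t\omega_{n+1}-\omega_n).
\]
As $t\downarrow0$,
\[
\scal{v_j}{b_n}=t^{j+n+1}\big(1+\scal{\omega_{j+1}}{\omega_n}+o(1)\big).
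\]
This is negative for $n<j$, positive for $n=j$, and $o(\scal{v_j}{b_j})$ for $n>j$. For small $t$, the polyhedron $B:=\bigcap_{j\le d-2}\{x:\scal{v_j}{x-b_j}\le0\}$ therefore contains every $b_n$, and $v_n\in N_B(b_n)$. Since $a_n-u_n=b_n+v_n$, we get $T_{A,B}x_n=x_{n+1}$ for $n\le d-2$.

Finally, $v_j/\|v_j\|\to(1,0)$. So for small $t$, the set $B$ contains $\ball s\rho$ with $s:=(-2\|x_0\|,0)$ and $\rho:=\frac32\|x_0\|$, and $\|x_0-s\|\le2\rho$.
\end{proof}

\section{Open problems}\label{s:open}

Three questions are left unanswered by our arguments.
\begin{itemize}
\item[\bf Q1] Corollary~\ref{c:finite} allows either order of the sets and either form of \eqref{e:slater}. Is there a bound like that of Theorem~\ref{t:bound} in the three remaining configurations?
\item[\bf Q2] We have not optimized the exponent of $\kappa$ in Theorem~\ref{t:bound}. What is its true value, and can the factor $\log^2(2d)$ be removed?
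\item[\bf Q3] Can the pairs satisfying \eqref{e:slater} for which finite convergence fails on a set of starting points of positive measure be described?
\end{itemize}

\end{document}
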